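# Robust Regression Estimates with Maximal Breakdown Point, Full Efficiency under Symmetric Errors and Uniform Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

We construct an equivariant regression estimate with the following four properties.

(i) When the carriers are in general position, its finite sample breakdown point is the largest possible.

(ii) It attains the Cramér–Rao bound under every error law, heteroscedastic or not, which is symmetric given the carriers and has a finite information matrix. The only further condition is that each hyperplane have probability less than 1/2.

(iii) For every $\varepsilon<1/2$, it is asymptotically normal uniformly over the whole $\varepsilon$-contamination neighborhood of any distribution which vanishes on hyperplanes. The centering is the value of a fixed functional, and the covariance matrices, which depend on $n$, are uniformly bounded.

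(iv) It is qualitatively robust in Hampel's original sense at every distribution which vanishes on hyperplanes.

A variant with asymptotic breakdown point 1/2 has the analogues of (ii) and (iii) for the slopes when the errors are independent of the carriers but not symmetric. Its efficiency requires second moments and a stronger nondegeneracy condition on the carriers. The dimension is fixed throughout, and no numerical algorithm is given.

*Key words and phrases:* linear model, breakdown point, adaptive estimation, uniform asymptotics, qualitative robustness.

## 1. Introduction

Let $z_i=(x_i,y_i)$, $1\le i\le n$, be independent vectors with distribution $H$, where $x_i\in\mathbb R^p$ and $y_i\in\mathbb R$. Let $H_n$ be their empirical distribution. The linear model is

$$y_i=\theta_0'x_i+u_i. \tag{1.1}$$

We call $H$ *symmetric about* $\theta_0$ if $(x,u)$ and $(x,-u)$ have the same law. Hyperplanes of $\mathbb R^{p+1}$ pass through the origin unless they are called affine. Put

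$$\mathcal D=\{H:\text{every hyperplane has probability}<1/2\},$$

$$\mathcal V_\varepsilon(H_0)=\{(1-\varepsilon)H_0+\varepsilon H^*: H^*\text{ arbitrary}\}.$$

Yohai (1985, 1987) proved that his MM-estimates combine an asymptotic breakdown point of 1/2 with any prescribed efficiency below one at normal errors. His limit theory assumes errors independent of the carriers, a symmetric unimodal error density, and carriers with second moments. The models he covers belong to $\mathcal D$. The 1985 report obtains qualitative robustness only in an asymptotic form, because continuity in the observations is left unproved.

One may ask for more on each count:

(a) The finite sample breakdown point should be maximal.

(b) The efficiency should be one, whatever the symmetric error law.

(c) The normal approximation should be uniform over $\mathcal V_\varepsilon(H_0)$ for every $\varepsilon$ below the breakdown point, whatever the leverage of the outliers.

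(d) Hampel's (1971) definition of robustness should hold for all sample sizes.

Property (a) is attained by the least trimmed squares and S-estimates (Rousseeuw and Leroy, 1987). Davies (1993) showed that efficiency and a high breakdown point are compatible. Gervini and Yohai (2002) obtained breakdown point 1/2 with efficiency one at normal errors. Related proposals are those of Bondell and Stefanski (2013), Maronna and Yohai (2015) and Sun, Mao and Zhou (2021).

Property (b) is the subject of adaptive estimation. See Stone (1975) and Beran (1978) for location, and Bickel (1982), Koul and Susarla (1983), Manski (1984) and Newey (1988) for regression. Their limit theorems hold at the model or in shrinking neighborhoods of it.

Concerning (c), Davies (1998) obtained locally uniform results for location and scale. Salibian-Barrera and Zamar (2004) proved uniform normality of location MM-estimates. For breakdown point 1/2 and a normal center, their conditions hold up to $\varepsilon=0.11$. The closest result for regression is due to Omelka and Salibián-Barrera (2010). There the size of the neighborhood is traded against both the breakdown point and the leverage allowed to the contamination.

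Concerning (d), Fasano, Maronna, Sued and Yohai (2012) proved weak continuity of S- and MM-functionals where the minimizers are unique. This again gives asymptotic qualitative robustness.

This paper constructs an estimate, called the adaptive moment estimate or AM-estimate, which has all four properties under the conditions stated in the Summary. The main difficulty is to have (b) and (c) together. Properties (a) and (b) alone can be combined by confining an adaptive estimate to a slowly shrinking ball around a robust one. Away from the model, however, such a rule typically lies on the boundary of the ball and loses the rate $n^{1/2}$. We instead regularize infinitely many estimating equations by an amount which depends logarithmically on the asymmetry of $H$. The regularization vanishes at symmetric distributions, which gives (b). It varies too slowly for its sampling fluctuations to spoil the linear expansion, which gives (c).

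Several ingredients are borrowed:

- Averaging over parameters in place of minimizing is the idea of Pitman's estimates and of Chernozhukov and Hong (2003).
- Adaptation through moment restrictions follows Newey (1988), and the regularized inverse follows Carrasco and Florens (2000).
- Tuning by the observed lack of fit is used by Gervini and Yohai (2002).
- A bounded correction of a robust start is used by Maronna and Yohai (2015).

Section 2 defines the estimate and gives its breakdown point. Sections 3, 4 and 5 treat qualitative robustness, uniform normality and efficiency. Section 6 deals with asymmetric errors, and Section 7 with the maximum bias. The proofs are collected in Section 8.

## 2. AM-estimates

Let $\mathcal G$ be the group of maps $(x,y)\mapsto(Ax,\ sy+b'x)$ with $A$ nonsingular and $s\neq0$. For $g\in\mathcal G$, let $g\cdot\theta$ be the coefficient vector of the image under $g$ of the hyperplane $y=\theta'x$. A functional is *equivariant* if $T(gH)=g\cdot T(H)$. This comprises regression, scale and affine equivariance.

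For $a=(\beta,t)\in\mathbb R^p\times\mathbb R$ write $a\cdot z=ty-\beta'x$. Fix $\kappa\in(0,1)$. The hyperplane $a\cdot z=0$ is *vertical* if $t=0$, and *heavy* if its probability is at least $\kappa$.

Suppose first that $H$ has a heavy hyperplane. Then $T_\kappa(H)$ is a $\theta$ for which $y=\theta'x$ is heavy. Ties are broken by least norm and then lexicographically, and $T_\kappa(H)=0$ if there is no such $\theta$. When there is no heavy hyperplane, we use three stages.

**Stage 1 (standardization).** Define

$$w(a)=\big[E_H\exp\{-(a\cdot z)^2\}-\kappa\big]_+^2,\qquad M=\frac{\int aa'w(a)\,da}{\int w(a)\,da}. \tag{2.1}$$

From the blocks of $M$ form

$$\theta_1=M_{\beta t}/M_{tt},\qquad \tau=M_{tt}^{1/2},\qquad W=(M_{\beta\beta}-\tau^2\theta_1\theta_1')^{1/2},\qquad L=W/\tau. \tag{2.2}$$

The standardized observation is

$$\zeta=(\xi,r)=g_Hz=\big(Wx,\ \tau(y-\theta_1'x)\big). \tag{2.3}$$

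**Stage 2 (moments).** Let $\Psi(\zeta)\in\ell^2$ have coordinates

$$\Psi_{jk}(\zeta)=\frac{\xi^jr^k}{\sqrt{j!\,k!}}\,e^{-|\zeta|^2},\qquad j\in\{0,1,\dots\}^p,\quad k\ge0.$$

Obtain $\Phi$ from $\Psi$ by setting the coordinates with even $k$ to zero. A prime will also denote an adjoint. For $v\in\mathbb R^p$ and $(A,t)$ in the Euclidean space $\mathbb R^{p\times p}\times\mathbb R$, define

$$\begin{aligned}\gamma&=E\,\Phi(\zeta),& Dv&=E[v'\xi\ \partial_r\Phi],\\ N(A,t)&=E[(\partial_\xi\Phi)A\xi+t\,r\,\partial_r\Phi],& S&=E[\Phi\Phi']+NN'.\end{aligned} \tag{2.4}$$

The vector $\gamma$ measures asymmetry. The operator $D$ describes its response to a change of $\theta_1$, and $N$ its response to a change of $(W,\tau)$.

**Stage 3 (correction).** Let $\lambda(s)=\log(e+1/s)$. If $\gamma=0$, put $\delta=0$. Otherwise put $\alpha=1/\lambda(\|\gamma\|)$, $\rho=\|\gamma\|^2$ and

$$R=(S+\alpha I)^{-1},\qquad J=D'RD+\rho I,\qquad B=J^{-1}D'R,\qquad \delta=B\gamma. \tag{2.5}$$

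With a fixed $c>0$, define

$$T_\kappa(H)=\theta_1+L\,\sigma(\delta),\qquad \sigma(\delta)=\delta\,(1+|\delta|^2/c^2)^{-1/2}. \tag{2.6}$$

Lemma 2.1 in the Appendix shows that these quantities exist. The *AM-functional* is $T=T_{1/2}$. For $n\ge p$ the *AM-estimate* is

$$\hat\theta_n=T_{\kappa_n}(H_n),\qquad \kappa_n=\frac{h_n-1/2}{n},\qquad h_n=\Big\lfloor\frac{n+p+1}2\Big\rfloor. \tag{2.7}$$

Carriers are in *general position* if any $p$ of them are linearly independent.

**Theorem 2.1.**

(i) *$T_\kappa$ is equivariant on the distributions which have no heavy hyperplane, or exactly one, that one being nonvertical. For $\kappa=\kappa_n$ these include all samples with carriers in general position.*

(ii) *Let $k$ be the largest number of carriers in a proper subspace of $\mathbb R^p$. The AM-estimate stays bounded when $m$ observations are replaced arbitrarily, provided that*
$$m\le\min(n-h_n,\ h_n-k-1).$$
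*It stays bounded when $m$ arbitrary observations are added, provided that*
$$m\le\min(n-p,\ n-2k+p-1).$$

**Remark 2.1.** In general position $k=p-1$, and the replacement breakdown point is $(\lfloor(n-p)/2\rfloor+1)/n$. This is the upper bound for regression equivariant estimates (Rousseeuw and Leroy, 1987, Chapter 3). Theorem 2.1 of Yohai (1985) covers at most $n-2k-1$ added points, and (ii) includes this range for every sample.

**Remark 2.2.** By definition, if some $\theta$ fits $h_n$ observations exactly, then $\hat\theta_n$ also fits $h_n$ observations exactly.

## 3. Qualitative robustness and consistency

Let $\pi$ be the Prohorov distance, and let $\mathcal L_H$ denote a law under sampling from $H$. A sequence of estimates is qualitatively robust at $H$ (Hampel, 1971) if

$$\sup_{n\ge p}\ \pi\big(\mathcal L_{H^*}(\hat\theta_n),\mathcal L_H(\hat\theta_n)\big)\to0\qquad\text{as }\pi(H^*,H)\to0.$$

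**Theorem 3.1.**

(i) *At every $H\in\mathcal D$, the functional $T$ is weakly continuous and $\hat\theta_n\to T(H)$ almost surely.*

(ii) *For every $n\ge p$, $\hat\theta_n$ is continuous at each sample whose carriers are in general position, whatever the responses.*

(iii) *The AM-estimates are qualitatively robust at every $H\in\mathcal D$ such that $P_H(v'x=0)=0$ for all $v\ne0$.*

Part (ii) is the property which Yohai (1985, Section 3) left unproved for MM-estimates.

## 4. Uniform asymptotic normality

Let $\mathcal N_K$ be the set of pairs $(H,\kappa)$ such that

$$P_H(|z|\le K)\ge\kappa+\frac1K,\qquad \sup_{|a|=1}P_H\Big(|a\cdot z|\le\frac1K\Big)\le\kappa-\frac1K. \tag{4.1}$$

We write $H\in\mathcal N_K$ when $(H,1/2)\in\mathcal N_K$. By Lemma 2.1, every $H\in\mathcal D$ has a weak neighborhood contained in some $\mathcal N_K$. If $H_0$ vanishes on hyperplanes and $\varepsilon<1/2$, the whole of $\mathcal V_\varepsilon(H_0)$ is also contained in some $\mathcal N_K$.

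**Theorem 4.1.** *There are functions $\psi_{H,n}$, with mean zero and covariance matrix $V_n(H)$ under $H$, such that for every $K$ the following statements hold uniformly in $H\in\mathcal N_K$.*

(i) *$\|V_n(H)\|=O(1)$, $\ \sup_z|\psi_{H,n}(z)|=O(\sqrt{\log n})$, and*

$$\sqrt n\,(\hat\theta_n-T(H))=\frac1{\sqrt n}\sum_{i=1}^n\psi_{H,n}(z_i)+O_p\big((\log n)^{-1/2}\big). \tag{4.2}$$

(ii) *$\pi\big(\mathcal L_H(\sqrt n(\hat\theta_n-T(H))),\ N(0,V_n(H))\big)\to0$.*

(iii) *The plug-in matrix $\hat V_n$ of (8.7) satisfies $\hat V_n-V_n(H)\to0$ in probability.*

**Remark 4.1.** No model, density or moment is assumed. Let $q$ be a normal quantile and $\eta>0$. By (ii) and (iii), the intervals $v'\hat\theta_n\pm q\{(v'\hat V_nv+\eta)/n\}^{1/2}$ have at least their nominal asymptotic coverage for $v'T(H)$, uniformly on $\mathcal N_K$. The difference between $T(H)$ and $\theta_0$ is studied in Section 7.

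## 5. Efficiency

**Theorem 5.1.** *Let $H\in\mathcal D$.*

(i) *The functions $\psi_{H,n}$ converge in $L^2(H)$ to a function $\psi_H$. If $V(H)$ is its covariance matrix, then*
$$\sqrt n(\hat\theta_n-T(H))\to_d N(0,V(H)).$$

(ii) *If $H$ is symmetric about $\theta_0$, then $T(H)=\theta_0$. Suppose in addition that $u$ has a conditional density $f(u\mid x)$ which is absolutely continuous in $u$. Put $\ell=-\partial_uf/f$, and assume that $\mathcal I=E[\ell^2xx']$ is finite. Then $\mathcal I$ is nonsingular and*

$$\psi_H=\mathcal I^{-1}x\,\ell,\qquad V(H)=\mathcal I^{-1}. \tag{5.1}$$

(iii) *Suppose that $u$ is symmetric and independent of $x$, and that $E|x|^2<\infty$. For every odd, continuously differentiable $\psi$ with compact support and $E\psi'(u)\ne0$,*

$$V(H)\le\frac{E\psi^2(u)}{(E\psi'(u))^2}\,(Exx')^{-1}. \tag{5.2}$$

**Remark 5.1.** The matrix in (5.1) is the Cramér–Rao bound for known $f$. The right side of (5.2) includes the covariance matrix in Theorem 5.1 of Yohai (1985). Hence the AM-estimate is asymptotically at least as efficient as every MM-estimate at every model considered there, even when the Fisher information is infinite.

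**Remark 5.2.** For an estimate satisfying (5.1), $V_n(H)$ cannot be replaced by $V(H)$ in Theorem 4.1(ii). Uniform convergence would make $V$ continuous in total variation on the symmetric members of $\mathcal N_K$ with a given $\theta_0$. But the information of $(1-\eta)N(0,1)+\eta N(0,\eta^4)$ tends to infinity as $\eta\to0$.

**Remark 5.3.** Our remainder bound decreases only logarithmically, and its constant depends on $p$ and $K$. We make no claim about efficiency in small samples.

## 6. Asymmetric errors

Now let $u$ be independent of $x$, with an arbitrary law. The intercept is absorbed in $u$, so that $\theta_0$ is the vector of slopes. Let $H^\Delta$ be the law of $z_1-z_2$. Let $\mathcal D^I$ be the set of $H$ for which $H^\Delta$ gives probability less than 1/4 to each hyperplane. For such $H$ every affine hyperplane has probability less than 1/2.

We define a functional $T^I$ on $\mathcal D^I$ by changing the first two stages, and set $T^I=0$ elsewhere.

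In Stage 1, compute (2.1) and (2.2) from $H^\Delta$ with $\kappa=1/4$. This use of differences is that of Croux, Rousseeuw and Hössjer (1994). Let $z_0$ minimize the quadratic function

$$\iint(a_0+a\cdot z_0)^2\big[E_H\exp\{-(a_0+a\cdot z)^2\}-\tfrac12\big]_+^2\,da_0\,da,$$

and apply (2.3) to $z-z_0$.

In Stage 2, put $\mu=E\Psi(\zeta)$ and

$$\gamma_{jk}=\mu_{00}\mu_{jk}-\mu_{j0}\mu_{0k},\qquad \Phi_{jk}=\mu_{00}\Psi_{jk}+\mu_{jk}\Psi_{00}-\mu_{j0}\Psi_{0k}-\mu_{0k}\Psi_{j0}. \tag{6.1}$$

Define $D$, $N$ and $S$ by (2.4) with this $\Phi$, except that $N$ has a further argument $b\in\mathbb R^{p+1}$ and a further term $E[(\partial_\zeta\Phi)b]$. Stage 3 is unchanged.

**Theorem 6.1.**

(i) *On $\mathcal D^I$, the functional $T^I$ is equivariant, translation invariant and weakly continuous. The conclusion of Theorem 5.1(i) holds for $T^I(H_n)$ at every $H\in\mathcal D^I$.*

(ii) *Let $H_0$ vanish on affine hyperplanes, and let $\varepsilon<1/2$. Then $\mathcal V_\varepsilon(H_0)\subset\mathcal D^I$, and $T^I$ is bounded on $\mathcal V_\varepsilon(H_0)$. The conclusions of Theorem 4.1 hold for $T^I(H_n)$ uniformly on this neighborhood.*

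(iii) *If $H\in\mathcal D^I$ and $u$ is independent of $x$, then $T^I(H)=\theta_0$. If also $E|x|^2<\infty$ and $u$ has an absolutely continuous density with finite Fisher information $I_u$, then*

$$\sqrt n\,(T^I(H_n)-\theta_0)\to_d N\big(0,\ I_u^{-1}\operatorname{Cov}(x)^{-1}\big).$$

The last matrix is the Cramér–Rao bound for the slopes when the error density is known up to a shift. Neither symmetry nor unimodality is required.

## 7. Bias under contamination

We return to the functional $T$. For a central distribution $H_0$ with parameter $\theta_0$, the maximum bias is

$$b(T,\varepsilon)=\sup\{|T(H)-\theta_0|:H\in\mathcal V_\varepsilon(H_0)\}.$$

A breakdown point of 1/2 says only that this is finite for $\varepsilon<1/2$. To control its size we allow an adjustment of Stage 1.

Let $\mathcal O\subset\mathcal G$ be the compact group of maps $o(\xi,r)=(O\xi,\pm r)$ with $O$ orthogonal, so that $o\cdot v=\pm Ov$. The vectors $\Psi(\zeta)$ span a dense subspace of $\ell^2$, and

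$$\langle\Psi(\zeta),\Psi(\tilde\zeta)\rangle=\exp(\zeta'\tilde\zeta-|\zeta|^2-|\tilde\zeta|^2).$$

Hence there are orthogonal operators $U_o$, strongly continuous in $o$, with $\Psi(o\zeta)=U_o\Psi(\zeta)$.

An *adjustment* is a bounded $C^2$ map $\Lambda:\ell^2\to\mathbb R^p$ with bounded first and second derivatives, such that $\Lambda(U_o\mu)=o\cdot\Lambda(\mu)$. At the end of Stage 1 we replace $\theta_1$ by

$$\theta_1+L\,\Lambda(E\Psi(\zeta)), \tag{7.1}$$

keep $W$ and $\tau$, and recompute (2.3). The results of Sections 2 to 5 are proved below for any adjustment.

**Theorem 7.1.** *Let $H_0$ be symmetric about $\theta_0$ and vanish on hyperplanes.*

(i) *For any adjustment and any $c$, $\ b(T,\varepsilon)=O\big(\varepsilon\sqrt{\log(1/\varepsilon)}\big)$ as $\varepsilon\to0$.*

(ii) *Let $T^*$ be any equivariant functional on $\mathcal D$, and let $0<\eta<1/2$. There are an adjustment and a constant $c$, depending on $H_0$, $T^*$ and $\eta$, such that*

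$$b(T,\varepsilon)\le b(T^*,\varepsilon+\eta)+\eta\qquad\text{for all }0\le\varepsilon<1/2-\eta.$$

For comparison with (i), the maximum bias of S-estimates and of M-estimates with bounded loss is of order $\sqrt\varepsilon$ at the normal model (Yohai and Zamar, 1997). Part (ii) shows that properties (a) to (d) can be had at an arbitrarily small cost in maximum bias, relative to any equivariant competitor.

## 8. Appendix

Unless stated otherwise, $C$ denotes constants which depend only on $p$, $K$, $c$ and $\Lambda$. We use two properties of $\Psi$.

**(P1)** The map $\zeta\mapsto(\xi^jr^k/\sqrt{j!k!})_{j,k}$ is entire, with values in complex $\ell^2$ and norm $e^{|\zeta|^2/2}$. By Cauchy's inequalities, $\Psi$ is an $\ell^2$-valued Schwartz function. The integrands in (2.4) are then Schwartz functions too, with $\Phi\Phi'$ taking values in the Hilbert–Schmidt operators. For any such $f$, the derivatives of order at most two of $g\mapsto f(gz)$ are bounded, uniformly in $z$ and in $g$ ranging over a compact set of invertible affine maps.

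**(P2)** Finite linear combinations of the $\Psi_{jk}$ are dense in the Schwartz space, because Hermite expansions converge there (Reed and Simon, 1980, Appendix to Section V.3). Those with odd $k$ are therefore dense among the Schwartz functions which are odd in $r$. In particular, $E\Psi$ determines a finite measure, and $\gamma=0$ in (2.4) if and only if $(\xi,r)$ and $(\xi,-r)$ have the same law.

**Lemma 2.1.**

(i) *If $(H,\kappa)$ has no heavy hyperplane, some $\mathcal N_K$ contains a neighborhood of $(H,\kappa)$. If $H_0$ vanishes on hyperplanes and $\varepsilon<1/2$, some $\mathcal N_K$ contains $\mathcal V_\varepsilon(H_0)$.*

(ii) *On $\mathcal N_K$, the function $w$ vanishes outside a fixed ball, $g_H$ stays in a compact subset of $\mathcal G$, the quantities (2.4) are bounded, and*

$$D'D+\|\gamma\|^2I\ge I/C. \tag{8.1}$$

*Proof.* (i) If the first assertion fails, there are pairs $(H^{(i)},\kappa^{(i)})\notin\mathcal N_i$ converging to $(H,\kappa)$. By tightness they satisfy the first inequality in (4.1) for large $i$. So along a subsequence there are unit vectors $a_i\to a$ with
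$$H^{(i)}(|a_i\cdot z|\le1/i)>\kappa^{(i)}-1/i.$$
The portmanteau theorem gives $H(a\cdot z=0)\ge\kappa$, a contradiction.

The same argument shows that $\sup_{|a|=1}H_0(|a\cdot z|\le1/K)\to0$ as $K\to\infty$. Since $\varepsilon<1/2<1-\varepsilon$, the second assertion follows.

(ii) By (4.1),

$$(\kappa+1/K)\,e^{-K^2|a|^2}\le E_He^{-(a\cdot z)^2}\le\kappa-1/K+e^{-|a|^2/K^2}.$$

Thus $w$, which is at most 1, vanishes outside a fixed ball and is bounded below on a smaller one. Hence $I/C\le M\le CI$. This proves everything except (8.1).

If (8.1) fails, take a sequence along which $\kappa$ and $g_H$ converge and $H$ converges vaguely to a subprobability $H^*$. By (P1) we can arrange that, in the limit, $\gamma=0$ and $Dv=0$ for a unit vector $v$. By (4.1), $H^*$ has mass at least $\kappa+1/K$ and gives at most $\kappa-1/K$ to each hyperplane.

By (P2), $\int v'\xi\,\partial_rf\,dH^*=0$ for all Schwartz $f$ odd in $r$. Take $f=v'\xi\,e^{-|\xi|^2}re^{-\eta r^2}$ and let $\eta\to0$. Bounded convergence gives $\int(v'\xi)^2e^{-|\xi|^2}dH^*=0$. Then $H^*$ is concentrated on a hyperplane, a contradiction. ∎

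Since $\Lambda$ and $\sigma$ are bounded, (2.2) and (2.6) show that whenever there is no heavy hyperplane,

$$|T_\kappa(H)|^2\le C_0\,\frac{\int|\beta|^2w}{\int t^2w}, \tag{8.2}$$

where $C_0$ depends only on $c$ and $\Lambda$.

**Lemma 2.2.** *Let $\nu$ be a measure with mass greater than $\kappa$, such that $\nu(v'x\ne0)>1-\kappa$ for all $v\neq0$. Then $T_\kappa$ is bounded on the set of distributions $H\ge\nu$.*

*Proof.* There is $K$ such that

$$\int(1-e^{-(a\cdot z)^2})\,d\nu>1-\kappa\qquad\text{whenever }|\beta|>K(1+|t|).$$

Otherwise the inequality fails along a sequence with $|\beta_i|/(1+|t_i|)\to\infty$ and $\beta_i/|\beta_i|\to v$. Then $|a_i\cdot z|\to\infty$ wherever $v'x\ne0$, and Fatou's lemma gives a contradiction.

Let $H\ge\nu$. Then $E_He^{-(a\cdot z)^2}\ge\kappa$ implies $|\beta|\le K(1+|t|)$. If $a\cdot z=0$ is heavy, this applies to all multiples of $a$. So the hyperplane is $y=\theta'x$ with $|\theta|\le K$.

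If there is no heavy hyperplane, then

$$\int|\beta|^2w\le2K^2\int(1+t^2)w\le4K^2\int t^2w+2K^2\operatorname{vol}\{|t|\le1,\ |\beta|\le2K\}.$$

Moreover $w(a)\ge[\int e^{-(a\cdot z)^2}d\nu-\kappa]_+^2$, which is positive near $a=0$. So $\int t^2w$ has a positive lower bound independent of $H$, and (8.2) applies. ∎

**Proof of Theorem 2.1.** (i) The case of a single nonvertical heavy hyperplane is clear. Suppose that there is no heavy hyperplane, and transform the data by $g(x,y)=(Ax,\ sy+b'x)$. A linear change of variables in (2.1) sends

$$\theta_1\mapsto A'^{-1}(s\theta_1+b)=g\cdot\theta_1,\qquad \tau\mapsto\tau/|s|,\qquad W^2\mapsto A'^{-1}W^2A^{-1}.$$

Therefore $\zeta$ is replaced by $o\zeta$ for some $o\in\mathcal O$. This remains true after (7.1).

The reflection $r\mapsto-r$ commutes with $o$, so $\Phi(o\zeta)=U_o\Phi(\zeta)$. Hence $\gamma$ becomes $U_o\gamma$, and the new $D$ maps $o\cdot v$ to $U_oDv$. The operator $N$ becomes $U_oN$ composed with an isometry of its domain, so $S$ becomes $U_oSU_o'$. It follows that $\delta$ becomes $o\cdot\delta$. Since $T_\kappa(H)=g_H^{-1}\cdot\sigma(\delta)$, equivariance follows.

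Now let the carriers be in general position and $\kappa=\kappa_n$. A vertical hyperplane contains at most $p-1<h_n$ observations. Two heavy nonvertical hyperplanes share at least $2h_n-n\ge p$ observations, and so they coincide.

(ii) Let the altered sample have size $n^*$. Apply Lemma 2.2 to the measure which gives mass $1/n^*$ to each of the $n^*-m$ original observations that remain. Its hypotheses hold if
$$n^*-m\ge h_{n^*}\qquad\text{and}\qquad m+k+1\le h_{n^*}.$$
The choices $n^*=n$ and $n^*=n+m$ give the two assertions. ∎

In the next lemma, and in Lemma 4.1, the arguments of (2.5) are treated as free variables.

**Lemma 3.1.** *Let $0<\alpha\le1$, $\ 0\le S\le CI$, $\ \rho\ge0$ and $D'D+\rho I\ge I/C$. Then*

$$\|BD\|\le1,\qquad BSB'\le J^{-1}\le CI.$$

*For $k=0,1,2$, the derivatives of order $k$ of $B$ with respect to $(\alpha,S,D,\rho)$ have norm at most $C\alpha^{-k-1/2}$.*

*Proof.* We have $I/C\le R\le I/\alpha$, $\ RSR\le R$ and $BD=I-\rho J^{-1}$. These give the displayed bounds.

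Put $Y=R^{1/2}DJ^{-1/2}$. Then $\|Y\|\le1$ and $B=J^{-1/2}Y'R^{1/2}$. Differentiate $B=J^{-1}D'R$ using
$$dR=-R\,(dS+d\alpha\,I)\,R,\qquad d(J^{-1})=-J^{-1}(dJ)J^{-1},$$
and then split each $R$ and each $J^{-1}$ into two square roots. A derivative of order $k$ becomes a sum of boundedly many terms $\pm J^{-1/2}\Pi R^{1/2}$. Here $\Pi$ is a product of copies of $Y$ and $Y'$ and of exactly $k$ factors taken from

$$R^{1/2}(dS+d\alpha\,I)R^{1/2},\qquad R^{1/2}(dD)J^{-1/2},\qquad J^{-1/2}(dD)'R^{1/2},\qquad d\rho\,J^{-1}.$$

For unit increments each of these has norm at most $C/\alpha$. Finally $\|J^{-1/2}\|\,\|R^{1/2}\|\le C\alpha^{-1/2}$. ∎

In particular, on $\mathcal N_K$,

$$|\delta|\le C\|\gamma\|\,\lambda(\|\gamma\|)^{1/2}. \tag{8.3}$$

**Proof of Theorem 3.1.** Let $(H^{(i)},\kappa^{(i)})\to(H,\kappa)$, and let $w_i$ be the corresponding weight functions. They converge pointwise to $w$. We show that $T_{\kappa^{(i)}}(H^{(i)})\to T_\kappa(H)$ in two cases.

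*Case 1: $H$ has no heavy hyperplane.* By Lemma 2.1 and bounded convergence, the matrices $M$ converge. By (P1), so do (7.1) and the quantities (2.4). The map defining $\delta$ is continuous where $\gamma\ne0$, and also at $\gamma=0$ by (8.3).

*Case 2: $H$ has exactly one heavy hyperplane, $y=\theta'x$, and its probability exceeds $\kappa$.* Suppose that along a subsequence
$$|a_i|\to\infty,\qquad a_i/|a_i|\to a,\qquad E_{H^{(i)}}e^{-(a_i\cdot z)^2}\ge\kappa^{(i)}.$$
By monotonicity along rays, $E_He^{-s^2(a\cdot z)^2}\ge\kappa$ for every $s$. So $a\cdot z=0$ is the heavy hyperplane of $H$. In particular, any heavy hyperplanes of the $H^{(i)}$ converge to $y=\theta'x$. This settles the indices $i$ for which they exist.

For the other indices we may take $\theta=0$, by equivariance. Given $\eta>0$, the preceding observation provides $K$ such that, for large $i$, $w_i$ vanishes on $\{|a|>K,\ |\beta|>\eta|t|\}$. Hence
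$$\int|\beta|^2w_i\le\eta^2\int t^2w_i+O(1).$$
Since $H(y=0)>\kappa$, the function $w$ is bounded below on a tube $\{|\beta|\le\eta_0,\ t\in\mathbb R\}$. By Fatou's lemma, $\int t^2w_i\to\infty$. As $\eta$ is arbitrary, (8.2) shows that the estimates tend to 0.

Case 1 gives (i), since $H_n\to H$ weakly almost surely and $\kappa_n\to1/2$. The number $\kappa_n$ is not a multiple of $1/n$. So by Theorem 2.1(i), every sample with carriers in general position falls under one of the two cases. This gives (ii).

For (iii) we follow Hampel's argument. It suffices to consider $H^{(i)}\to H$ and sample sizes $n_i$ which are either constant or tend to infinity. If they are constant, apply (ii) and the continuous mapping theorem, noting that under $H$ the carriers are almost surely in general position. If $n_i\to\infty$, Chebyshev's inequality shows that the empirical distributions converge weakly in probability to $H$, both under $H^{(i)}$ and under $H$. By Case 1, both laws of $\hat\theta_{n_i}$ tend to the point mass at $T(H)$. ∎

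Two lemmas prepare the proof of Theorem 4.1. Put $X=(\theta_1,L,\gamma,S,D,\rho)$, and write (2.6) as $F(X)$. We approximate $F$ by a map which is smooth also at $\gamma=0$. Let $F_n$ be defined like $F$, but with

$$\alpha=1/\lambda(s),\qquad s=(\|\gamma\|^2+1/n)^{1/2},$$

and let $\delta_n=B\gamma$ be its correction term.

**Lemma 4.1.** *Let $n\ge2$, and let $X$ satisfy $\|X\|\le C$ and the conditions of Lemma 3.1. Then*

$$|F-F_n|\le\frac C{\sqrt{n\log n}},\qquad\|dF_n\|\le C\sqrt{\log n},\qquad\|d^2F_n\|\le C\sqrt{\frac n{\log n}}. \tag{8.4}$$

*Moreover, $dF_n$ differs from $L\,\partial\sigma(\delta_n)\,B\,d\gamma$ by a linear map of norm at most $C$.*

*Proof.* Write $\lambda=\lambda(s)$ and $P=(S,D,\rho)$. Direct differentiation gives
$$|d\alpha/ds|\le\frac1{s\lambda^2},\qquad |d^2\alpha/ds^2|\le\frac3{s^2\lambda^2}.$$
Regard $B$ as a function of $(s,P)$. Lemma 3.1 yields $\|\partial_P^kB\|\le C\lambda^{k+1/2}$ and

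$$\|\partial_sB\|\le\frac C{s\lambda^{1/2}},\qquad\|\partial_s^2B\|\le\frac C{s^2\lambda^{1/2}},\qquad\|\partial_s\partial_PB\|\le\frac{C\lambda^{1/2}}s.$$

The function $s\lambda(s)^{1/2}$ is increasing and $s\ge n^{-1/2}$. Therefore $1/(s\lambda^{1/2})\le C\sqrt{n/\log n}$. Also $\lambda\le C\log n$.

Integrate $\partial_sB$ from $\|\gamma\|$ to $s$, and use $s-\|\gamma\|\le1/(ns)$. This gives

$$|\delta-\delta_n|\le\frac{C(s-\|\gamma\|)}{\lambda^{1/2}}\le\frac C{ns\lambda^{1/2}}\le\frac C{\sqrt{n\log n}}.$$

Next, $\|\partial_\gamma s\|\le1$, $\ \|\partial^2_\gamma s\|\le1/s$ and $\|\gamma\|\le s\le C$. The product rule gives

$$\|d\delta_n-B\,d\gamma\|\le C(\lambda^{-1/2}+s\lambda^{3/2})\le C,$$

$$\|d^2\delta_n\|\le C\Big(\frac1{s\lambda^{1/2}}+\lambda^{3/2}+s\lambda^{5/2}\Big)\le\frac C{s\lambda^{1/2}}.$$

The lemma follows because $\|B\|\le C\sqrt{\log n}$, and because $\sigma$ and its first two derivatives are bounded. ∎

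Call a Hilbert-valued functional $Z(H,\kappa)$ *linearizable* if there are functions $\dot Z_{H,\kappa}(z)$, with mean zero under $H$, such that for each $K$:

- $Z$ and $\sup_z\|\dot Z\|$ are bounded on $\mathcal N_K$;
- uniformly in $H\in\mathcal N_K$, and with $\kappa=1/2$ omitted from the notation,

$$Z(H_n,\kappa_n)=Z(H)+\int\dot Z_H\,dH_n+O_p(1/n),\qquad\sup_z\|\dot Z_{H_n,\kappa_n}-\dot Z_H\|=O_p(n^{-1/2}). \tag{8.5}$$

Slabs and balls form Vapnik–Chervonenkis classes, and $\kappa_n=1/2+O(1/n)$. Hence $(H_n,\kappa_n)\in\mathcal N_{2K}$ with probability tending to one, uniformly in $H\in\mathcal N_K$. We work on this event.

**Lemma 4.2.** *$X$ is linearizable, and*

$$\dot\gamma=\Phi(\zeta)-E\Phi+N(\dot WW^{-1},\dot\tau/\tau)-DL^{-1}\dot\theta_1. \tag{8.6}$$

*Proof.* Put $\varphi(a)=E_He^{-(a\cdot z)^2}$, and let $\varphi_n$ be its empirical version. The integrals in (2.1) have the form $Z=\int q(a)[\varphi(a)-\kappa]_+^2\,da$, where $q$ is a monomial and the domain is a fixed ball. Take

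$$\dot Z(z)=2\int q(a)\,[\varphi(a)-\kappa]_+\big(e^{-(a\cdot z)^2}-\varphi(a)\big)\,da.$$

The function $s\mapsto s_+^2$ has a Lipschitz derivative, and $E\int(\varphi_n-\varphi)^2da\le C/n$. This gives (8.5).

Two operations preserve linearizability.

1. By Taylor's formula, it is preserved by composition with a map whose first two derivatives are bounded within a fixed distance of the range.
2. Let $g$ be linearizable, with values in a compact set of invertible affine maps, and let $f$ be a Hilbert-valued Schwartz function. Then $Z=E_Hf(gz)$ is linearizable, with
$$\dot Z(z)=f(gz)-Z+\big(E_H\partial_gf(g\,\cdot)\big)\dot g(z).$$

To verify the second statement, expand to second order in $g$ by (P1). Then use the fact that a mean of $n$ independent, uniformly bounded Hilbert-valued variables differs from its expectation by $O_p(n^{-1/2})$.

By Lemma 2.1(ii), $X$ is obtained from the integrals in (2.1) by finitely many such operations. Formula (8.6) follows from

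$$d\xi=(dW)W^{-1}\xi,\qquad dr=(d\tau/\tau)\,r-(L^{-1}d\theta_1)'\xi.\qquad∎$$

**Proof of Theorem 4.1.** Let $X=X(H)$ and $\hat X=X(H_n,\kappa_n)$. Define

$$\psi_{H,n}=dF_n(X)\dot X_H,\qquad\hat\psi_n=dF_n(\hat X)\dot X_{H_n,\kappa_n},\qquad\hat V_n=\int\hat\psi_n\hat\psi_n'\,dH_n. \tag{8.7}$$

By Lemma 4.2, $\hat X-X=O_p(n^{-1/2})$. By (8.1), with probability tending to one, Lemma 4.1 applies on the whole segment from $X$ to $\hat X$. Taylor's formula and (8.4) give

$$F(\hat X)-F(X)=dF_n(X)(\hat X-X)+O_p\big((n\log n)^{-1/2}\big).$$

Together with (8.5), this proves (4.2). The bound on $\sup_z|\psi_{H,n}|$ follows from (8.4).

By the last assertion of Lemma 4.1, $|\psi_{H,n}|\le C(1+|B\dot\gamma|)$. By Lemma 3.1, $\|BD\|\le1$ and

$$E[B\Phi\,(B\Phi)']+BN(BN)'=BSB'\le CI.$$

So (8.6) gives $E|B\dot\gamma|^2\le C$. This completes (i).

If (ii) failed, it would fail along a sequence of sample sizes and distributions for which $V_n(H)$ converges. But $\sup_z|\psi_{H,n}|/\sqrt n\to0$, so Lindeberg's theorem and (4.2) give convergence to the corresponding normal law.

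For (iii), (8.4) and (8.5) give $\sup_z|\hat\psi_n-\psi_{H,n}|=O_p((\log n)^{-1/2})$. By Chebyshev's inequality,
$$\int\psi_{H,n}\psi_{H,n}'\,dH_n=V_n(H)+O_p(n^{-1/2}\log n).$$
Since $V_n(H)$ is bounded, the Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of Theorem 5.1.** (i) If $\gamma\ne0$, then $dF_n(X)\to dF(X)$, and $\psi_{H,n}$ converges uniformly.

Suppose that $\gamma=0$. By (P2) the law of $\zeta$ is symmetric in $r$, so $N=0$ and $S=E\Phi\Phi'$. Also $\rho=0$. Writing $B_\alpha$ and $J_\alpha$ for the operators in (2.5), we have $B_\alpha D=I$. All terms of $dF_n$ which contain the factor $\gamma$ vanish, and $\partial\sigma(0)=I$. Hence (8.6) gives

$$\psi_{H,n}=\dot\theta_1+LB_{\alpha_n}\big(\Phi-DL^{-1}\dot\theta_1\big)=LB_{\alpha_n}\Phi(\zeta),\qquad\alpha_n=1/\lambda(n^{-1/2}). \tag{8.8}$$

As $\alpha\downarrow0$, the matrices $J_\alpha^{-1}$ decrease to a limit $V_0\ge0$. Let $0<\omega<\alpha$. From $B_\omega(S+\omega I)=J_\omega^{-1}D'$ and $B_\alpha D=I$ we obtain

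$$\begin{aligned}0\le(B_\alpha-B_\omega)(S+\omega I)(B_\alpha-B_\omega)'&=B_\alpha(S+\omega I)B_\alpha'-J_\omega^{-1}\\&\le J_\alpha^{-1}-J_\omega^{-1}.\end{aligned}$$

Thus $B_\alpha\Phi$ is Cauchy in $L^2(H)$. Letting $\omega\to0$ also gives $V_0\le B_\alpha SB_\alpha'\le J_\alpha^{-1}$. So the limit has covariance matrix $V_0$, and $V(H)=LV_0L$. The normal limit follows from (4.2).

(ii) The distribution $H$ is invariant under $(x,y)\mapsto(x,2\theta_0'x-y)$. Equivariance of Stage 1 gives $\theta_1=2\theta_0-\theta_1$. Hence $\theta_1=\theta_0$, $\gamma=0$ and $T(H)=\theta_0$.

By (8.8), it suffices to prove (5.1) and (5.2) in the standardized coordinates. So we write $(x,u)$ for $(\xi,r)$. We have

$$v'J_\alpha v=\sup_{h\in\ell^2}\big\{2\langle h,Dv\rangle-E\langle h,\Phi\rangle^2-\alpha\|h\|^2\big\}.$$

Interchanging the suprema over $\alpha$ and $h$, and using (P1) and (P2), we get

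$$\lim_{\alpha\downarrow0}v'J_\alpha v=\sup_\phi\big\{2E[v'x\,\partial_u\phi]-E\phi^2\big\}, \tag{8.9}$$

where $\phi$ ranges over the Schwartz functions odd in $u$. This is a form of Huber's (1981, Chapter 4) variational definition of Fisher information.

For almost every $x\ne0$, the function $\partial_uf(\cdot\mid x)$ is integrable, by the Cauchy–Schwarz inequality. Integration by parts gives

$$E[x\,\partial_u\phi]=E[x\,\ell\,\phi]. \tag{8.10}$$

Since $H$ is symmetric, the functions $\phi$ are dense among the elements of $L^2(H)$ which are odd in $u$. One such element is $v'x\,\ell$. So (8.9) equals $v'\mathcal Iv$. Hence $J_\alpha\uparrow\mathcal I$, the matrix $\mathcal I$ is nonsingular, and $V_0=\mathcal I^{-1}$.

By (8.10), $E[B_\alpha\Phi\,(x\ell)']=B_\alpha D=I$. Therefore $E[\psi_H(x\ell)']=I$, and $\psi_H-\mathcal I^{-1}x\ell$ has second moment matrix $V_0-\mathcal I^{-1}=0$.

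(iii) The function $\phi=t\,v'x\,\psi(u)$ may be used in (8.9). To see this, multiply it by a smooth cutoff in $x$, mollify in $u$ with an even kernel, and pass to the limit using $E|x|^2<\infty$. Maximizing over $t$ gives

$$\lim_{\alpha\downarrow0}v'J_\alpha v\ge\frac{(E\psi')^2}{E\psi^2}\,v'(Exx')v,$$

where the right side is infinite for $v\ne0$ if $E\psi^2=0$. The convergence is monotone and the unit sphere is compact, so (5.2) follows by inversion. ∎

**Proof of Theorem 6.1.** Let $\mathcal N_K^I$ be the set of $H$ for which (4.1) holds both for $(H^\Delta,1/4)$ and, in dimension $p+2$, for the law of $(1,z)$ with $\kappa=1/2$. We check that the preceding proofs apply with $\mathcal N^I_K$ in place of $\mathcal N_K$.

*Domains.* By Lemma 2.1(i), each $H\in\mathcal D^I$ has a weak neighborhood in some $\mathcal N_K^I$. Let $H_0$ be as in (ii), let $H\in\mathcal V_\varepsilon(H_0)$ and let $|a|=1$. Then

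$$H^\Delta\ge(1-\varepsilon)^2H_0^\Delta,\qquad H^\Delta(|a\cdot z|\le1/K)\le\varepsilon^2+\sup_{t}H_0(|a\cdot z-t|\le1/K).$$

By tightness and compactness, the last supremum tends to zero uniformly in $a$ as $K\to\infty$. Since $\varepsilon^2<1/4<(1-\varepsilon)^2$, and Lemma 2.1(i) applies to the law of $(1,z)$, some $\mathcal N_K^I$ contains $\mathcal V_\varepsilon(H_0)$.

On $\mathcal N^I_K$, the proof of Lemma 2.1(ii) shows that $z_0$ is unique and that the standardizing affine maps stay in a compact set. In particular $T^I$ is bounded there. The difference between $H_n^\Delta$ and $H^\Delta$ on a slab or a ball is at most twice the supremum of $|H_n-H|$ over slabs and balls. So $H_n\in\mathcal N_{2K}^I$ with probability tending to one uniformly.

*Equivariance.* A translation or an element of $\mathcal G$ again replaces $\zeta$ by some $o\zeta$. The operator $U_o$ is a tensor product of operators acting on the indices $j$ and $k$, each of which fixes the basis vector of index 0. So the map $\mu\mapsto\gamma$ in (6.1) commutes with $U_o$. Since $\Phi$ is the derivative of this map applied to $\Psi$, the proof of Theorem 2.1(i) applies.

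*The case $\gamma=0$.* Let $Q$ be a nonzero finite measure for $\zeta$. If $\gamma=0$, the measure $e^{-|\zeta|^2}dQ$ has the same moments as the normalized product of its marginals. Both have finite exponential moments, so they coincide, and $Q$ is a product measure. The converse is clear.

Write $\Psi_{jk}=e_j(\xi)f_k(r)$. Under independence,

$$\Phi_{jk}=(e_j\,Ee_0-e_0\,Ee_j)\,(f_k\,Ef_0-f_0\,Ef_k).$$

By (P2), the Schwartz closure of the span of these functions contains every product $\phi_1(\xi)\phi_2(r)$ of Schwartz functions with mean zero. Also $E\Phi=0$. Finally $N=0$, because separate affine changes of $\xi$ and $r$ preserve independence.

*The bound (8.1).* If it fails, a vague limit as in Lemma 2.1 has $\gamma=0$ and $Dv=0$ with $v\neq0$, and is not concentrated on an affine hyperplane. Normalize it to a probability. Then

$$E[\phi_1(\xi)\,v'\xi]\ E[\partial_r\phi_2(r)]=0$$

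for all $\phi_1,\phi_2$ as above. Since $v'\xi$ is not constant, the first factor can be made nonzero. So $E\phi_2=0$ implies $E\,\partial_r\phi_2=0$. The distributional derivative of the law of $r$ is then a multiple of that law. This forces a density proportional to $e^{tr}$ on the whole line, which is impossible. Thus (8.1) holds, and weak continuity follows as in Case 1 of the proof of Theorem 3.1.

*Linearization.* For $H^\Delta$, the function $\varphi_n(a)$ in Lemma 4.2 is a V-statistic with a kernel bounded by one. By Hoeffding's decomposition, it equals
$$\varphi(a)+2\int(k_a-\varphi(a))\,dH_n,\qquad k_a(z)=\int e^{-(a\cdot(z-\tilde z))^2}dH(\tilde z),$$
up to a remainder whose $L^2$ norm is $O(1/n)$, uniformly in $a$ and $H$. The empirical version of $k_a$ differs from $k_a$, uniformly in $z$, by at most twice the Kolmogorov distance between the empirical and true laws of $a\cdot z$. That distance has expectation $O(n^{-1/2})$, uniformly in $a$ and $H$. Integrating over $a$ gives (8.5).

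The rest of Lemma 4.2 is unchanged, the variation of $z_0$ entering (8.6) through the new argument of $N$. The proofs of Theorems 4.1 and 5.1(i) now apply, and give (i) and (ii).

*Efficiency.* If $u$ is independent of $x$, then $H^\Delta$ is symmetric about $\theta_0$. Hence $\theta_1=\theta_0$, $\gamma=0$ and $T^I(H)=\theta_0$.

Work in standardized coordinates, and let $\ell(u)$ be the location score. The $L^2(H)$ closure of the functions $\phi=\langle h,\Phi\rangle$ is the closed span of the products of a centered function of $x$ and a centered function of $u$. It is orthogonal to $\ell(u)$ and contains $v'(x-Ex)\ell(u)$. By (8.10),
$$\langle h,Dv\rangle=E[\phi\ v'(x-Ex)\,\ell(u)].$$
The variational formula for $J_\alpha$ then gives $J_\alpha\uparrow I_u\operatorname{Cov}(x)$, which proves (iii). ∎

**Proof of Theorem 7.1.** (i) Let $H\in\mathcal V_\varepsilon(H_0)$ with $\varepsilon\le1/4$. The expectation in (2.1) differs from its value at $H_0$ by at most $\varepsilon$. By Lemma 2.1 and (P1), both $|\theta_1-\theta_0|$ and $\|\gamma\|$ are $O(\varepsilon)$, uniformly in $H$. Now use (8.3).

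(ii) Put $\varepsilon_0=1/2-\eta$, and set $b(T^*,1/2)=\infty$. By Lemma 2.1, the unadjusted maps $g_H$ with $H\in\mathcal V_{\varepsilon_0}(H_0)$ lie in a compact set $\mathcal K\subset\mathcal G$. We may assume that $\mathcal O\mathcal K=\mathcal K$.

Let $\mathcal Q$ be the compact space of subprobabilities with the vague topology. By (P1) and (P2), $\mu(Q)=\int\Psi\,dQ$ maps $\mathcal Q$ homeomorphically onto a compact subset of $\ell^2$. Call $(g,\varepsilon)\in\mathcal K\times[0,\varepsilon_0]$ *compatible* with $Q$ if $Q\ge(1-\varepsilon)\,gH_0$. This relation is closed.

If $Q$ has a compatible pair, choose a probability $\bar Q\ge Q$ and put $v_Q=T^*(\bar Q)$. Otherwise put $v_Q=0$. By equivariance,
$$|g^{-1}\cdot v_Q-\theta_0|\le b(T^*,\varepsilon)$$
for every pair compatible with $Q$. By closedness and compactness, $Q$ has a neighborhood such that $v=v_Q$ satisfies

$$|g^{-1}\cdot v-\theta_0|\le b(T^*,\varepsilon+\eta)+\eta/2 \tag{8.11}$$

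for every pair compatible with any member of that neighborhood.

Cover $\mu(\mathcal Q)$ by finitely many open balls, with centers $\mu(Q_i)$ and radii $s_i$, whose preimages lie in such neighborhoods of the $Q_i$. Put
$$\chi_i(\mu)=\big[s_i^2-\|\mu-\mu(Q_i)\|^2\big]_+^3.$$
Let $\vartheta$ be a smooth positive function on $\mathbb R$ which equals the identity on the range of $\sum\chi_i$ over $\mu(\mathcal Q)$. Define

$$\Lambda_0=\frac{\sum_i\chi_i\,v_{Q_i}}{\vartheta(\sum_i\chi_i)},\qquad\Lambda(\mu)=\int_{\mathcal O}o^{-1}\cdot\Lambda_0(U_o\mu)\,do,$$

where $do$ is the Haar probability. Then $\Lambda$ is an adjustment.

Condition (8.11) is convex in $v$. So $v=\Lambda_0(\mu(Q))$ satisfies it for all pairs compatible with $Q$. If $(g,\varepsilon)$ is compatible with $Q$, then $(og,\varepsilon)$ is compatible with $oQ$. By convexity again, $v=\Lambda(\mu(Q))$ satisfies (8.11) too.

For $H\in\mathcal V_\varepsilon(H_0)$, the pair $(g_H,\varepsilon)$ is compatible with $g_HH$. The adjusted value (7.1) equals $g_H^{-1}\cdot\Lambda(\mu(g_HH))$. It is therefore within $b(T^*,\varepsilon+\eta)+\eta/2$ of $\theta_0$. Stage 3 moves it by at most $c\|L\|$. Since $L$ is bounded on $\mathcal V_{\varepsilon_0}(H_0)$, this is at most $\eta/2$ when $c$ is small enough. ∎
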